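# One Row at a Time: A Short Proof That Sparse Modeling Finds the Vertices of the Convex Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a theorem of Elhamifar, Sapiro and Vidal on selecting representatives of a dataset. When every data point is written as a convex combination of the data, minimizing the $\ell_1/\ell_q$ norm of the coefficients selects exactly the vertices of the convex hull, for every $1<q\le\infty$. We prove this by a single substitution: replacing a selected non-vertex by a convex combination of vertices strictly lowers the objective. The proof needs no duality, optimality conditions, induction or rank assumption. The same substitution handles signed coefficients, repeated vertices and inexact solutions.

## 1. Introduction

A large collection of images, spectra or documents is often summarized by a few of its own members. One way to choose them is to reconstruct the collection from itself while penalizing the rows of the coefficient matrix, and then to keep the points whose rows are nonzero [6, 9]. The main geometric result on this approach, Theorem 1 of Elhamifar, Sapiro and Vidal [6], identifies the points that are kept. Under exact convex reconstruction, they are the vertices of the convex hull of the data.

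**Prior Work.** The theorem is stated in [6] with its proof deferred to a manuscript in preparation [7]. The closest argument that we know is due to Esser et al. [9], who treat $q=\infty$ for normalized data in a cone. They observe that an extreme point can be represented only by itself. The $k$ extreme rows therefore cost $k$ in every feasible matrix, and any further nonzero row is wasted. We use their observation, but their count does not extend to finite $q$, where emptying one row makes other rows more expensive. For the points $0,1,\frac12$ and $q=2$, for instance, the two vertex rows cost $2$ in the identity matrix and $\sqrt5$ in the optimal one.

Expanding a point over vertices and applying the triangle inequality is a familiar device. It underlies the polytope view of $\ell_1$ minimization [4], and Fu et al. [10] use it to analyze a greedy selection method for linearly independent vertices. Recovery under noise has been studied for mixed-norm programs and smoothed variants in [11, 14].

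We know of no published proof of the theorem for finite $q$. We have not been able to examine [7] or the body of the dissertation [5], so we can neither compare our proof with any argument given there nor exclude an overlap.

**Paper Contributions.** We never compute or bound the optimal value in proving the theorem. We only compare a feasible matrix with the matrix obtained by eliminating one of its rows.

– We prove Theorem 1 of [6] for all $1<q\le\infty$, all minimizers and all polytopes, using one identity and the triangle inequality for two vectors.

– We deduce Theorem 2 of [6] from the same identity, and recall the standard argument for Theorem 3 of [6].

– We treat repeated vertices, and bound the non-vertex rows of a feasible matrix by its excess cost.

## 2. Problem Formulation

Let $Y=[y_1\ \cdots\ y_N]\in\mathbb R^{m\times N}$. For $C\in\mathbb R^{N\times N}$, write $c^i$ for its $i$-th row and $\|C\|_{1,q}=\sum_i\|c^i\|_q$. We call $y_i$ a *representative* if $c^i\neq0$. The program of interest is

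$$\min\ \|C\|_{1,q}\quad\text{s.t.}\quad Y=YC,\quad \mathbf 1^\top C=\mathbf 1^\top,\quad C\ge0. \tag{1}$$

Thus $C$ is feasible exactly when, for every $\ell$, its $\ell$-th column expresses $y_\ell$ as a convex combination of the data. The feasible set is compact and contains the identity matrix, so a solution exists.

Let $\mathcal H$ be the convex hull of the data, and let $k$ be its number of vertices. We use two textbook facts.

**(F1)** The vertices of $\mathcal H$ are data points, and every point of $\mathcal H$ is a convex combination of them. A convex combination of points of $\mathcal H$ that equals a vertex gives positive weight only to that vertex [15, §18].

**(F2)** If $1<q<\infty$ and $u,v$ are linearly independent, then $\|u+v\|_q<\|u\|_q+\|v\|_q$ [12, §2.11].

Until Section 5.1, each vertex occurs once among the columns of $Y$, and $V$ denotes the set of their $k$ indices. Other points may repeat. This convention is implicit in [6], as noted in [10], and Section 5.1 shows that the stated conclusion requires it.

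## 3. Geometry of Representatives

We begin with the main result, Theorem 1 of [6].

**Theorem 1** *Let $1<q\le\infty$. The nonzero rows of every solution $C^*$ of (1) are exactly those indexed by $V$. Moreover, if $\Gamma$ is a permutation matrix such that $Y\Gamma$ lists the vertices first, then*

$$C^*=\Gamma\begin{bmatrix}I_k&\Delta\\0&0\end{bmatrix}\Gamma^\top, \tag{2}$$

*where all entries of $\Delta$ lie in $[0,1)$.*¹

**Proof.** Let $C$ be feasible. By (F1), a vertex can be represented only by itself:

$$\text{for } i\in V,\ \text{column } i \text{ of } C \text{ is the unit vector } e_i. \tag{3}$$

Suppose that $c^j\ne0$ for some $j\notin V$. Write $y_j=\sum_{i\in A}a_iy_i$ with $A\subseteq V$, $a_i>0$ and $\sum_{i\in A} a_i=1$. Substitute this expression for $y_j$ wherever it is used. That is, add $a_ic^j$ to row $i$ for each $i\in A$, and set row $j$ to zero. Each column still gives a convex combination with the same value, so the new matrix $C'$ is feasible. Since the $a_i$ sum to one,

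$$\|C\|_{1,q}-\|C'\|_{1,q}=\sum_{i\in A}\Big(\|c^i\|_q+\|a_ic^j\|_q-\|c^i+a_ic^j\|_q\Big). \tag{4}$$

Every term is positive. Indeed, by (3), the $i$-th entry of $c^i$ is $1$, while that of the nonzero vector $a_ic^j$ is $0$. The two vectors are thus linearly independent, and for $q<\infty$ we apply (F2). For $q=\infty$, both $c^i$ and $c^i+a_ic^j$ have norm $1$, because feasible matrices have entries in $[0,1]$. Hence $C$ is not optimal.

A solution therefore vanishes outside the rows in $V$, and (3) gives the block $I_k$. An entry of $\Delta$ equal to $1$ would make a non-vertex equal to a vertex. ∎

¹ In [6], only the left factor $\Gamma$ is displayed, and the columns are understood to be ordered with the vertices first.

The substitution also applies to signed coefficients. For $\varepsilon\ge0$, consider

$$\min\ \|C\|_{1,q}\quad\text{s.t.}\quad\|Y-YC\|_F\le\varepsilon,\quad\mathbf 1^\top C=\mathbf 1^\top. \tag{5}$$

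The case $\varepsilon=0$ of the next result is Theorem 2 of [6]. We read its dimension hypothesis as saying that $\mathcal H$ is a simplex.

**Theorem 2** *Let $1<q\le\infty$ and $\varepsilon\ge0$. Then (5) has a solution whose representatives are all vertices of $\mathcal H$. If $\varepsilon=0$, they affinely span the affine hull of the data. If in addition this hull has dimension $k-1$, that solution has the form (2).*

**Proof.** A solution exists, since we minimize a norm over a nonempty closed set. The substitution preserves $YC$ and $\mathbf 1^\top C$, and the terms of (4) are nonnegative by the triangle inequality. Applying it once for each $j\notin V$ gives a solution supported on the rows in $V$.

If $\varepsilon=0$, the constraints express each data point as an affine combination of the representatives, which proves the spanning claim. If the dimension is $k-1$, the vertices are affinely independent, so only one feasible matrix is supported on the rows in $V$. It is the matrix of Theorem 1. ∎

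Here "a solution" cannot be replaced by "every solution". For $Y=[-1\ \ 0\ \ 1]$, $q=\infty$ and $\varepsilon=0$, Theorem 2 gives the optimal value $2$. This value is also attained by the feasible matrix with rows $(\frac12,0,-\frac12)$, $(1,1,1)$ and $(-\frac12,0,\frac12)$, which selects the midpoint.

## 4. Representatives of Independent Subspaces

The remaining result of [6], its Theorem 3, follows from feasibility alone. We include it for completeness. The argument is the usual one from sparse subspace clustering [8].

**Theorem 3** *Let $Y=[Y_1\ \cdots\ Y_n]$, where the columns of $Y_r$ span a linear subspace $\mathcal S_r$ and $\dim\sum_r\mathcal S_r=\sum_r\dim\mathcal S_r$. Let $Y=YC$, and partition $C$ into blocks $C_{sr}$ accordingly. Then $Y_r=Y_rC_{rr}$, and at least $\dim\mathcal S_r$ columns of $Y_r$ are representatives.*

**Proof.** We have $Y_r-Y_rC_{rr}=\sum_{s\ne r}Y_sC_{sr}$. The columns on the left lie in $\mathcal S_r$ and those on the right lie in $\sum_{s\ne r}\mathcal S_s$, so both sides vanish by independence. Hence $\operatorname{rank}C_{rr}\ge\dim\mathcal S_r$, and $C_{rr}$ has at least that many nonzero rows. ∎

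For affine subspaces, we understand independence in homogeneous coordinates [8, 13]. The theorem then applies to $Y$ with a row of ones appended, because $\mathbf 1^\top C=\mathbf 1^\top$.

## 5. Practical Considerations and Extensions

Real datasets contain duplicates, and numerical solvers stop short of the optimum. The identity (4) covers both situations.

### 5.1. Dealing with Repeated Vertices

Suppose that a vertex occurs twice. A feasible matrix that selects just one copy of each vertex must represent the second copy with a coefficient equal to $1$. Thus (2) cannot hold with the entries of $\Delta$ in $[0,1)$. The set of selected points, however, is unaffected.

**Corollary 1** *For arbitrary $Y$ and $1<q\le\infty$, every solution $C$ of (1) has $\{y_i:c^i\ne0\}$ equal to the vertex set of $\mathcal H$.*

**Proof.** By (F1), the column of a vertex is supported on the copies of that vertex, so at least one copy is selected. For the converse, let $V$ contain one index for each vertex. Add the row of every further copy to the row of the chosen copy, and set the former to zero. By the triangle inequality, the result is again a solution. It has the same non-vertex rows as $C$, and it satisfies (3). The substitution in the proof of Theorem 1 now shows that these rows vanish. ∎

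### 5.2. Dealing with Inexact Solutions

We return to vertices that occur once. Let $p^*$ be the optimal value of (1), and set

$$\eta=1-\Big(\frac{N-k}{N-k+1}\Big)^{1-1/q}\quad\text{for }1<q<\infty,\qquad\eta=1\quad\text{for }q=\infty.$$

**Corollary 2** *Every feasible matrix $C$ of (1) satisfies*

$$\eta\sum_{j\notin V}\|c^j\|_q\le\|C\|_{1,q}-p^*. \tag{6}$$

**Proof.** We claim that the $i$-th term of (4) is at least $\eta a_i\|c^j\|_q$. For $q=\infty$, this was shown in the proof of Theorem 1. Let $q<\infty$. By (3), row $i\in V$ of a feasible matrix is $e_i^\top+x$, where $x$ is supported outside $V$ and has entries in $[0,1]$. Its norm is $\varphi(\|x\|_q)$, where $\varphi(s)=(1+s^q)^{1/q}$ and $\|x\|_q^q\le N-k$. On this range,

$$0\le\varphi'(s)=\Big(\frac{s^q}{1+s^q}\Big)^{1-1/q}\le1-\eta.$$

The substitution raises $\|x\|_q$ by at most $a_i\|c^j\|_q$. It therefore raises the norm of row $i$ by at most $(1-\eta)a_i\|c^j\|_q$, which proves the claim.

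Eliminating row $j$ thus saves at least $\eta\|c^j\|_q$ and leaves the other non-vertex rows unchanged. After all of them are eliminated, the cost is still at least $p^*$, which gives (6). ∎

## 6. Discussion

We proved the vertex selection theorem of [6] by eliminating one row. The triangle inequality shows that handing the row of a non-vertex to the vertices never increases the cost. The decrease is strict because each vertex row has a $1$ in a position where the eliminated row has a $0$. This is the only step that uses $q>1$. For $q=1$, every feasible matrix of (1) costs $N$, and the conclusion fails as soon as some data point is not a vertex.

The selection of extreme points is also central to separable matrix factorization [1, 2] and archetypal analysis [3]. Our results concern the convex hull of the data as observed, and do not address recovering the vertices of an unobserved noiseless dataset.
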